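\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sublinear learning of class proportions\\ in arbitrary kernel mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fraction of positives in unlabeled data is usually estimated by first training a classifier. We show that it can be estimated from samples too small to train one, and determine the worst-case sample size. We assume that the positive and unlabeled densities are unknown combinations of $k$ known kernels. The kernels may live on any space and overlap in any way. If a fixed fraction of the positives lies in an unknown region free of negatives, the minimax error from $n$ examples of each kind is of order $k/(n\log k)+\sqrt{k/(n\log^3k)}$, for $k/\log k\le n\le k^{3/2}$. Without that condition, the entire Bayes risk curve can be estimated at the optimal rate $\sqrt{k/(n\log k)}$. This extends the $k/\log k$ theorem for total variation distance from distributions on $k$ points to every $k$-dimensional linear family of distributions. Finally, when the unlabeled distribution is known, $k^{1-\Theta(\sqrt\delta)}$ positives are necessary and sufficient for accuracy $\delta$. The main tools are a data-dependent change of density and an explicit debiasing formula built from random Blaschke products.
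\end{abstract}

\section{Introduction}

Many data sets record members of one class and are silent about everything else. A database may list the proteins known to be enzymes without certifying that any other protein is not one. Often the scientific goal is to find out how large the positive class is, and individual predictions are of secondary interest.

\citet{Jain2016} approached this problem in three steps. They made the class prior identifiable by selecting the largest proportion compatible with the two observable distributions. They proposed the AlphaMax algorithm, which writes the unlabeled density as a mixture of kernels and the positive density as a reweighting of those kernels. They also proved that the ideal classifier between the two samples maps the data to one dimension without changing the class prior. Training a classifier and then analyzing its scores is now common practice. It makes the estimate of one number depend on the estimate of a whole function, and leaves open how much data the number itself requires.

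To state the problem, let $\mu$ and $\mu_1$ be the unlabeled and positive distributions on a space $\X$, with densities $f$ and $f_1$ relative to a $\sigma$-finite measure $dx$. The \emph{max-canonical proportion} $\alpha^*$ is the largest $\alpha\in[0,1]$ for which
\[
f=\alpha f_1+(1-\alpha)f_0
\]
for some density $f_0$. The AlphaMax model is $f=\sum_{i=1}^kw_i\kappa_i$ and $f_1\propto\sum_{i=1}^k\beta_iw_i\kappa_i$. We keep only its linear structure:
\begin{equation}\label{eq:model}
f,f_1\in V,\qquad\text{where $V\subset L^1(dx)$ is a known space of dimension at most $k$.}
\end{equation}
We assume no smoothness, boundedness, separation or conditioning. Examples include mixtures of $k$ given Gaussians in any dimension, spline and polynomial densities, and distributions on $k$ hidden types observed through any known noisy channel.

In this model a useful classifier can require a sample of order $k$. We show that a sample of order $k/\log k$ suffices to estimate the class prior to any fixed accuracy, provided enough positives lie away from the negatives (Sections \ref{sec:rates} and \ref{sec:algo}). With no such proviso, it suffices to estimate the performance of the ideal classifier (Section \ref{sec:trans}). Abundant unlabeled data turn the logarithmic saving into a polynomial one (Section \ref{sec:known}). Each upper bound holds for every $V$ and is matched by histograms. Thus, in the minimax sense, overlap between kernels costs nothing.

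\section{Minimax rates for the max-canonical proportion}\label{sec:rates}

The proportion $\alpha^*$ is the essential infimum of $f/f_1$ under $\mu_1$. An infimum can be determined by a set too small to be sampled, so guarantees must refer to the mass near it.

\begin{definition}[Anchor mass]
For $\gamma\in(0,1]$, let $\alpha_\gamma=\inf\{t:\mu_1(f\le tf_1)\ge\gamma\}$. The pair $(f,f_1)$ has \emph{anchor mass at least $\gamma$} if $\alpha_\gamma=\alpha^*$.
\end{definition}

Anchor mass at least $\gamma$ means that a fraction $\gamma$ of the positives lies where the canonical $f_0$ vanishes. The location of this region is unknown. For every pair, $\alpha_\gamma\downarrow\alpha^*$ as $\gamma\downarrow0$.

Until Section \ref{sec:known} we observe $n$ independent examples from each of $\mu$ and $\mu_1$, where
\begin{equation}\label{eq:range}
k/\log k\le n\le k^{3/2}
\end{equation}
and $k$ exceeds a large absolute constant. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise. Table \ref{tab:notation} collects the recurring symbols.

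\begin{table}[t]
\centering\small
\caption{Recurring notation.}\label{tab:notation}
\begin{tabular}{|c|l|}
\hline
Symbol & Meaning\\ \hline\hline
$L$, $\rho$ & $L=\log k$ and $\rho=n/k$\\
$\eps$ & The rate $1/(\rho L)+1/\sqrt{\rho L^3}$\\
$T_m$ & The Chebyshev polynomial of degree $m$\\
$\lambda$, $K$ & A reference measure and its reproducing kernel (Lemma \ref{lem:lewis})\\
$p$, $p_1$, $h$ & The densities of $\mu$, $\mu_1$ and $\mu+\mu_1$ relative to $\lambda$\\
$\Lambda$, $\sigma^2$ & $\Lambda=8+18L/\rho$ and $\sigma^2=2\rho\Lambda=16\rho+36L$\\ \hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:prior}
Assume \eqref{eq:range} and let
\[
\eps=\frac{k}{n\log k}+\sqrt{\frac{k}{n\log^3k}}.
\]
\begin{enumerate}
\item For every $V$ there is an estimator $\hat\alpha\in[0,1]$ such that, for all densities $f,f_1\in V$, with probability at least $1-k^{-0.55}$,
\[
\alpha^*\ \le\ \hat\alpha\ \le\ \inf_{0<\gamma\le1}\Big\{\alpha_\gamma+C\eps\,\frac{\log^2(2/\gamma)}{\gamma}\Big\}.
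\]
\item Fix $\gamma\in(0,1)$ and let $V$ consist of all functions on $k$ points. There is $c_\gamma>0$ such that, for $k$ large in terms of $\gamma$, every estimator has error at least $c_\gamma\eps$ with probability at least $0.4$ on some pair with anchor mass at least $\gamma$.
\end{enumerate}
\end{theorem}

Since $k^{-0.55}\le\eps^2$, the minimax root mean squared error at anchor mass $\gamma$, maximized over $V$, equals $\eps$ up to factors depending on $\gamma$. Equivalently, a small accuracy $\delta\ge k^{-1/5}$ takes
\[
n=\Theta_\gamma\Big(\frac{k}{\delta\log k}+\frac{k}{\delta^2\log^3k}\Big)
\]
examples. The estimator does not know $\gamma$ and is always an upper confidence bound. Statement 1 also covers kernels such as Gaussians, for which anchors are only approximate.

For comparison, the sets $\{v\le0\}$ with $v\in V$ have VC dimension at most $k$. The uniform deviation method of \citet{Blanchard2010} and \citet{Scott2015} therefore gives an error bound of order $\sqrt{k/n}$, possibly with additional logarithms, which is uninformative for $n<k$. At $n=k$, Theorem \ref{thm:prior} gives $1/\log k$. We prove Statement 2 here and Statement 1 in the next section.

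\subsection{Proof of the lower bound}

We use moment matching, which requires two lemmas. The second is standard; see, e.g., \citet{Wu2019} for bounds of this kind.

\begin{lemma}\label{lem:priors}
Let $\gamma\in(0,1)$, let $N\ge1$ be an integer, and put $\eta=(1-\gamma)/(80N^2)$. There are laws $\pi_0$ on $[0,1]$ and $\pi_1$ on $[\eta,1]$ with the same first $N$ moments, with common mean $\bar y\le8\eta$, and with $\pi_0\{0\}\ge(1+\gamma)/2$ and $\pi_1\{\eta\}\ge(1+\gamma)/2$.
\end{lemma}
\begin{proof}
The zeros of $T_N(1-2x)$ are $x_j=\sin^2\frac{(2j-1)\pi}{4N}\ge j^2/(4N^2)$ for $1\le j\le N$. Its derivative at $x_j$ has modulus $N/\sqrt{x_j(1-x_j)}$. Put $x_0=1/(8N^2)$ and
\[
\Omega(x)=\eta^{-1}x(x-\eta)(1-x/x_0)\,T_N(1-2x).
\]
Give each of the $N+3$ simple zeros $y$ of $\Omega$ the weight $1/\Omega'(y)$. This signed measure is a multiple of a divided difference, so it annihilates polynomials of degree at most $N+1$. The weight at $0$ is $-1$, and the weight at $\eta$ is at least $1$.

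Since $|T_N'|\le N^2$ on $[-1,1]$, we have $T_N(1-2x_0)\ge3/4$, and so $|\Omega'(x_0)|\ge3x_0/(8\eta)$. For $j\ge1$,
\[
|\Omega'(x_j)|\ge\eta^{-1}x_j\cdot\frac{x_j}2\cdot\frac{x_j}{2x_0}\cdot\frac N{\sqrt{x_j}}=\frac{2N^3x_j^{5/2}}{\eta}.
\]
It follows that
\[
\sum_{j=0}^N\frac1{|\Omega'(x_j)|}\le\eta N^2\Big(22+16\sum_{j\ge1}j^{-5}\Big)\le\frac{1-\gamma}2,
\qquad
\sum_{j=0}^N\frac{x_j}{|\Omega'(x_j)|}\le\eta\Big(3+4\sum_{j\ge1}j^{-3}\Big)\le8\eta.
\]
The negative and positive parts thus have equal mass, lying between $1$ and $1+(1-\gamma)/2$. Normalizing them gives $\pi_0$ and $\pi_1$.
\end{proof}

\begin{lemma}\label{lem:tv}
Suppose two laws on $[v-\Delta,v]\subset[0,\infty)$ share their first $N$ moments, and $\Delta^2/v\le N$. Then the corresponding Poisson mixtures are within total variation distance $(e\Delta^2/(vN))^{N/2}$.
\end{lemma}
\begin{proof}
Relative to Poisson$(v)$, the likelihood ratios of Poisson$(a)$ and Poisson$(a')$ have inner product $\exp\{(v-a)(v-a')/v\}$. Expand the exponential and put $x=\Delta^2/v$. The squared $L^2$ distance between the likelihood ratios of the mixtures is then at most $\sum_{j>N}x^j/j!\le(ex/N)^N$. The Cauchy--Schwarz inequality finishes the proof.
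\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prior}, Statement 2]
Apply Lemma \ref{lem:priors} with $N=\lceil30L\rceil$. Put $B=n/(k-1)$, $\Delta=L+\sqrt{BL}$ and $\beta=\Delta/(4B)$. Then $c(1-\gamma)\eps\le\beta\eta\le10^{-3}$. Let $\mu_1$ be uniform on the first $k-1$ points. Under hypothesis $j\in\{0,1\}$, draw $y_1,\dots,y_{k-1}$ independently from $\pi_j$ and set
\[
v_i=\frac{1/4+\beta y_i}{k-1}\quad(i<k),\qquad v_k=\frac34-\beta\bar y,\qquad S=\sum_{i\le k}v_i,\qquad\mu=v/S.
\]

\textbf{Part 1:} The hypotheses have different class priors. We have $\alpha^*=(1/4+\beta\min_iy_i)/S$. The sum $S$ has mean $1$ and standard deviation at most $\beta/\sqrt{k-1}=o(\beta\eta)$. Hence, with probability $1-o(1)$, the anchor mass is at least $\gamma$ and $|\alpha^*-1/4-j\beta\eta|\le\beta\eta/10$.

\textbf{Part 2:} The hypotheses cannot be distinguished. The positive sample has the same law under both. Consider independent Poisson counts with means $4nv_i$. Their total is at least $n$ with probability $1-o(1)$, in which case ordering the counted points at random produces $n$ independent draws from $\mu$. The last count has the same law under both hypotheses. The other means lie in $[B,B+\Delta]$, and $\Delta^2/(B+\Delta)\le4L$. By Lemma \ref{lem:tv}, the two laws of the count vector are within total variation distance $k(4e/30)^{15L}=o(1)$.

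Suppose an estimator had error below $\beta\eta/3$ with probability above $0.6$ on every pair with anchor mass at least $\gamma$. By Part 1 it would identify either hypothesis with probability at least $0.6-o(1)$, contradicting Part 2.
\end{proof}

\section{Algorithm development}\label{sec:algo}

For a histogram, each density value is measured by its own count, and independent counts can be debiased separately and then averaged. With overlapping kernels, each density value is measured by a signed sum over the whole sample, and these sums may be strongly dependent. We first choose a reference measure under which their errors average out. We then test each candidate proportion.

Replace $n$ by $\lfloor n/4\rfloor$, which changes only constants and leaves $1/(5L)\le\rho\le\sqrt k$. Up to an event of probability $e^{-cn}$, the data then supply $n$ held-out positives $x_1,\dots,x_n$ and two independent \emph{batches}. A batch $Z$ is a Poisson process on $\X\times\{0,1\}$ whose intensity $\Gamma$ equals $n\mu$ on label $0$ and $n\mu_1$ on label $1$. Unindexed sums and products run over the points of a batch. For bounded complex $\zeta$ and square-integrable $F$, we use the generating functional and the Poincar\'e inequality for Poisson processes \citep{Last2017}:
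\begin{align}
\E\prod(1+\zeta(z))&=\exp\int\zeta\,d\Gamma,\label{eq:pgf}\\
\Var F(Z)&\le\E\int|F(Z+\delta_z)-F(Z)|^2\,\Gamma(dz).\label{eq:poincare}
\end{align}
Here $Z+\delta_z$ is the batch with the point $z$ added.

\subsection{Choosing the reference measure}

Let $\phi=(\phi_1,\dots,\phi_d)^\top$ be a basis of $V$, and remove from $\X$ the set where $\phi=0$. The case $W=0$ of the next lemma is the change of density of \citet{Lewis1978}.

\begin{lemma}\label{lem:lewis}
For every integrable $W\ge0$ there is a measure $\lambda=w\,dx$ with $w>0$, $w\ge W$ and $\lambda(\X)\le1+\int W\,dx$, with the following property. The space $V/w$ lies in $L^2(\lambda)$, and the kernel $K$ of the orthogonal projection onto it satisfies $|K(x,y)|\le k$ for all $x,y$.
\end{lemma}
\begin{proof}
For positive definite $M$, let $w_M=(W^2+\phi^\top M\phi)^{1/2}$ and $\Phi(M)=2k\int w_M\,dx-\log\det M$. By linear independence, $\int w_M\,dx\ge c_V\|M\|^{1/2}$ for some $c_V>0$. The sublevel sets of $\Phi$ are therefore compact subsets of the positive definite cone. Let $M$ be a minimizer and $w=w_M$. Since $|\phi|^2/w_M\le\|M^{-1}\|^{1/2}|\phi|$, we may differentiate under the integral, obtaining $k\int\phi\phi^\top w^{-1}dx=M^{-1}$. Thus the Gram matrix of $\phi/w$ in $L^2(\lambda)$ is $(kM)^{-1}$, and
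\[
K(x,y)=\frac{k\,\phi(x)^\top M\phi(y)}{w(x)w(y)}\in[-k,k].
\]
Finally, $\int w\,dx=\int W^2w^{-1}dx+\int\phi^\top M\phi\,w^{-1}dx\le\int W\,dx+d/k$.
\end{proof}

Given such a measure, write $p=f/w$, $p_1=f_1/w$ and $h=p+p_1$. For coefficients $c_0,c_1\in[-1,1]$ and a labeled point $z=(y,j)$, define
\[
a_x(z)=c_jK(x,y)/k\in[-1,1],\qquad u(x)=\int a_x\,d\Gamma,\qquad s(x)=\int a_x^2\,d\Gamma.
\]
The reproducing property of $K$ gives
\begin{equation}\label{eq:basic}
u=\rho(c_0p+c_1p_1),\qquad h\le2k,\qquad\int a_x(z)^2\lambda(dx)\le\frac1k,\qquad\int s\,d\lambda\le2\rho.
\end{equation}
These bounds control the average variance of $\sum a_x$, but they allow most of the noise to be shared by all $x$. We use the first batch to rule this out.

\begin{lemma}\label{lem:pilot}
Let $\Lambda=8+18L/\rho$ and $\sigma^2=2\rho\Lambda$. From one batch we can construct a measure $\lambda$ as in Lemma \ref{lem:lewis}, with $\lambda(\X)\le2$, such that the following hold with probability at least $1-4k^{-3}$. For all coefficients $c_0,c_1$, all $x$, and all complex $\psi\in L^2(\lambda)$,
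\begin{gather}
\int h^2d\lambda\le3\Lambda,\qquad s(x)\le\sigma^2,\label{eq:good1}\\
\int\Big|\int\psi(x)a_x(z)\,\lambda(dx)\Big|^2\Gamma(dz)\le\frac{\sigma^2}{k}\int|\psi|^2d\lambda.\label{eq:good2}
\end{gather}
\end{lemma}
\begin{proof}
In Parts 1 and 2, the quantities $a_x,u,s$ refer to $c_0=c_1=1$ and to the measure $\lambda_0=w_0\,dx$ obtained from $W=0$. Thus $u=\rho(f+f_1)/w_0\ge0$. Put $Y(x)=|\sum a_x|+\sum a_x^2$.

\textbf{Part 1:} We show that $Y+12L$ nearly dominates $u$. For $|a|\le1$ we have $\log(1-a/2)\ge-a/2-a^2/4$. By \eqref{eq:pgf}, $\E e^{-Y/2}\le\E\prod(1-a_x/2)=e^{-u/2}$. Hence $\Prob(u(x)>Y(x)+12L)\le k^{-6}$ for each $x$. By Fubini's theorem and Markov's inequality, except with probability $2k^{-3}$,
\[
(\mu+\mu_1)\{u>Y+12L\}\le k^{-3}.
\]

\textbf{Part 2:} We bound the integral of $Y$. By \eqref{eq:pgf}, $\E e^{\pm\sum a_x}\le e^{u+s}$ and $\E e^{\sum a_x^2}\le e^{2s}$. The Cauchy--Schwarz inequality gives $\E e^{(Y-u-3s)/2}\le\sqrt2$. As $\lambda_0(\X)\le1$, Jensen's inequality gives the same bound for $\E\exp\frac12\int(Y-u-3s)\,d\lambda_0$. Moreover, $\int(u+3s)\,d\lambda_0\le8\rho$. Except with probability $2k^{-3}$, therefore,
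\[
\int(Y+12L)\,d\lambda_0\le8\rho+18L=\rho\Lambda.
\]

\textbf{Part 3:} We construct $\lambda$. Take $W=(Y+12L)w_0/(\rho\Lambda)$ if its integral is at most $1$, and $W=0$ otherwise. Apply Lemma \ref{lem:lewis}, and let all notation now refer to the new measure. On the events of Parts 1 and 2, $(\mu+\mu_1)\{h>\Lambda\}\le k^{-3}$. Since $h\le2k$, we get $\int h^2d\lambda\le2\Lambda+2k^{-2}\le3\Lambda$. Every $v$ in the complex span of $V/w$ satisfies $|v(y)|^2\le k\int|v|^2d\lambda$, so
\[
\int|v|^2h\,d\lambda\le(\Lambda+k^{-2})\int|v|^2d\lambda\le2\Lambda\int|v|^2d\lambda.
\]
Multiply by $n/k^2$. The choice $v=K(x,\cdot)$ gives $s(x)\le\sigma^2$, and taking $v$ to be the projection of $\psi$ gives \eqref{eq:good2}.
\end{proof}

For the rest of this section and in Section \ref{sec:trans}, we condition on a first batch for which \eqref{eq:good1} and \eqref{eq:good2} hold. Sums and products run over the second batch. Note that $\Lambda\le CL^2$.

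\subsection{Testing a candidate proportion}

Fix $t\in[0,1]$ and take $(c_0,c_1)=(1,-t)$, so that $u=\rho(p-tp_1)$. Then $t\le\alpha^*$ exactly when $u\ge0$ almost everywhere. We need to detect negative values of $u$ that are far smaller than the noise in $\sum a_x$. Following an idea of \citet{Carpentier2021}, we compose a Chebyshev polynomial with an exponential. Let
\[
m=\lfloor L/50\rfloor,\qquad R=10\sigma\sqrt L,\qquad P(u)=T_m(e^{-u/R})=\sum_{j=0}^mq_je^{-ju/R}.
\]
The Chebyshev recurrence gives $\sum_j|q_j|\le3^m$. Using $T_m(\cosh y)=\cosh(my)$ and $\cosh y\le e^{y^2/2}$,
\begin{equation}\label{eq:cheb}
|P(u)|\le1\quad(u\ge0),\qquad P(u)\ge\cosh\big(m\sqrt{2|u|/R}\big)\quad(u<0).
\end{equation}
By \eqref{eq:pgf}, an unbiased estimate of $P(u(x))$ is
\[
\hat P(x)=\sum_{j=0}^mq_j\Pi_j(x),\qquad\Pi_j(x)=\prod(1-ja_x/R).
\]
Algorithm \ref{alg:main} averages it over the held-out positives.

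\begin{algorithm}[ht]
\caption{Estimation of the max-canonical proportion.}\label{alg:main}
\begin{algorithmic}
\REQUIRE the space $V$, two batches, and held-out positives $x_1,\dots,x_n$
\STATE Construct $\lambda$ and $K$ from the first batch (Lemma \ref{lem:pilot}).
\FOR{$t=0,\eps,2\eps,\dots$ with $t\le1$}
\STATE Form $a_x$ with $(c_0,c_1)=(1,-t)$, and compute $\hat u(x_i)=\sum a_{x_i}$ and $\hat P(x_i)$ from the second batch.
\IF{$\min_i\hat u(x_i)<-R/2$ or $n^{-1}\sum_{i=1}^n\hat P(x_i)>2$}
\STATE Reject $t$ and return $\hat\alpha=t$.
\ENDIF
\ENDFOR
\STATE Return $\hat\alpha=1$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:prior}, Statement 1]
Fix $t$. Let $G=\{u\ge-R\}$ and $S=n^{-1}\sum_{i=1}^n1_G(x_i)\hat P(x_i)$, so that $\E S=\int_GP(u)\,d\mu_1$.

\textbf{Part 1:} We control the fluctuations. For $0\le\theta\le1$, \eqref{eq:pgf} and \eqref{eq:good1} give $\E e^{\pm\theta(\hat u(x)-u(x))}\le e^{\theta^2\sigma^2}$. Taking $\theta=\sqrt L/\sigma$ shows that
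\begin{equation}\label{eq:linear}
\max_i|\hat u(x_i)-u(x_i)|\le R/2
\end{equation}
except with probability $2nk^{-4}$.

For $x\in G$ and $j\le m$, \eqref{eq:pgf} gives
\[
\E\,\Pi_j(x)^2=\exp\{-2ju(x)/R+j^2s(x)/R^2\}\le e^{3m}.
\]
Adding a point $z$ to the batch changes $\Pi_j(x)$ by $-(j/R)a_x(z)\Pi_j(x)$. Apply \eqref{eq:poincare}, then \eqref{eq:good2} with $\psi=1_Gp_1\Pi_j$, and then \eqref{eq:good1}:
\[
\Var\int_G\Pi_j\,d\mu_1\le\frac{m^2}{R^2}\cdot\frac{\sigma^2}{k}\cdot3\Lambda e^{3m}\le\frac{CL^3e^{3m}}k.
\]
Decomposing the variance of $S$ by conditioning on the batch, we obtain
\begin{equation}\label{eq:var}
\Var S\le9^me^{3m}\Big(\frac{CL^3}k+\frac1n\Big)\le k^{-0.85},
\end{equation}
because $(9e^3)^m\le k^{0.11}$.

\textbf{Part 2:} Suppose $t\le\alpha^*$. Then $u\ge0$ holds $\mu_1$-almost everywhere, so $S$ is the average used by the algorithm and $\E S\le1$. By \eqref{eq:linear}, \eqref{eq:var} and Chebyshev's inequality, the rejection condition holds with probability at most $2k^{-0.85}$.

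\textbf{Part 3:} Suppose $\alpha_\gamma+\delta_\gamma\le t\le1$, where $\delta_\gamma=C_1\eps\log^2(2/\gamma)/\gamma$ and $C_1$ is a large absolute constant. Then $\gamma\ge\eps$, and so $n\gamma\ge k/L$. On the event \eqref{eq:linear}, any $x_i\notin G$ causes rejection. If all $x_i$ lie in $G$, then $S>2$ causes rejection.

If $\mu_1(G^c)\ge\gamma/4$, some $x_i$ lies outside $G$ except with probability $e^{-k/(4L)}$. Otherwise, consider $A=\{p\le\alpha_\gamma p_1,\ p_1\ge\gamma/4\}$. Since $\lambda(\X)\le2$, we have $\mu_1(A)\ge\gamma/2$, and thus $\mu_1(A\cap G)\ge\gamma/4$. On $A$ we have $u\le-\rho\delta_\gamma\gamma/4$. By \eqref{eq:cheb},
\[
\E S\ge\frac\gamma4\cosh\Big(m\sqrt{\frac{\rho\delta_\gamma\gamma}{2R}}\Big)-1.
\]
Now $R/(m^2\rho)\le C\sqrt{\rho+L}/(\rho L^{3/2})\le C\eps$. For large $C_1$, the argument of the hyperbolic cosine is therefore at least $\log(32/\gamma)$, and $\E S\ge3$. In both cases the rejection condition holds except with probability $2k^{-0.85}$.

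\textbf{Part 4:} We combine the tests. The grid has at most $1+\sqrt{\rho L^3}\le k^{0.26}$ points. Apply Part 2 to every grid point $t\le\alpha^*$. Choose a $\gamma$ that minimizes $\alpha_\gamma+\delta_\gamma$ to within $\eps$, and apply Part 3 to the first grid point at or above $\alpha_\gamma+\delta_\gamma$. If there is no such point, then $\hat\alpha\le1\le\alpha_\gamma+\delta_\gamma+\eps$ holds automatically. The total failure probability, including Poisson sampling and Lemma \ref{lem:pilot}, is at most $k^{-0.55}$. Outside these events,
\[
\alpha^*\le\hat\alpha\le\inf_\gamma(\alpha_\gamma+\delta_\gamma)+2\eps,
\]
and the last term is absorbed into the constant.
\end{proof}

\section{Transformations that need not be learned}\label{sec:trans}

For equal sample sizes, the $\alpha^*$-preserving transformation of \citet{Jain2016} is $\tau=f_1/(f+f_1)$. Let $\nu$ and $\nu_1$ be the laws of $\tau$ under $\mu$ and $\mu_1$. In this section we estimate the information in these laws without estimating $\tau$. We begin with the elementary fact that a learned score can lose almost all of it.

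\begin{proposition}\label{prop:no}
Let $k$ be even, and let $\hat\tau$ be any transformation with at most $M$ values, learned from $n$ positives and any number of unlabeled examples. There is a pair of distributions on $k$ points, with $\alpha^*=1/2$ and disjoint classes, for which the images of $\mu$ and $\mu_1$ under $\hat\tau$ have expected total variation distance at most $n/k+\sqrt{M/k}$.
\end{proposition}
\begin{proof}
Let $\mu$ be uniform. Pair up the points, select one point of each pair at random, and let $\mu_1$ be uniform on the selected points. Then $\mu_1-\mu=\pm1/k$ at each point. The pairs hit by the positive sample contribute at most $n/k$ to the distance. Given the data, the signs in the other pairs are independent and fair. In a level set of $\hat\tau$ with $k_j$ points, they contribute at most $\sqrt{k_j}/k$ in expectation. Finally, $\sum_j\sqrt{k_j}\le\sqrt{Mk}$. The bound holds on average over selections, and hence for one of them.
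\end{proof}

With $M=2$, this says that for $n=o(k)$ the advantage of any learned classifier over guessing can tend to zero. To describe the ideal classifier, consider the \emph{Bayes risk curve}
\[
b(t)=\int\min\{(1-t)f,\ tf_1\}\,dx=\tfrac12\big(1-\|(1-t)f-tf_1\|_1\big),\qquad t\in[0,1].
\]
It is concave and $1$-Lipschitz. On $(0,1)$, the measure $-b''$ is the image of $\nu+\nu_1$ under $y\mapsto1-y$. Since $d\nu_1=y\,d(\nu+\nu_1)$ and both laws have mass one, $b$ determines $(\nu,\nu_1)$, and hence the optimal ROC curve. The total variation distance between $\mu$ and $\mu_1$ is $1-2b(1/2)$.

\begin{theorem}\label{thm:curve}
Assume \eqref{eq:range}. For every $V$ there is an estimator $\hat b$ such that, for all densities $f,f_1\in V$,
\[
\E\sup_{t\in[0,1]}|\hat b(t)-b(t)|^2\le\frac{Ck}{n\log k}.
\]
\end{theorem}

No anchor condition is involved, and $C$ does not depend on $V$. The rate is optimal. \citet{Jiao2018}, sharpening \citet{Valiant2011}, proved that for two unknown distributions on $k$ points, the minimax mean squared error for $\|f-f_1\|_1$ is of order $k/(n\log n)$ when $n\gtrsim k/\log k$ and $\log n\lesssim\log k$. Theorem \ref{thm:curve} shows that this logarithmic saving depends only on linear dimension. It persists when the distributions are continuous and no observation is ever repeated.

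\subsection{A general debiasing formula}

We need to estimate $|u(x)|$ with a bias that adapts to $s(x)$. When $n<k$, the value $s(x)$ cannot itself be estimated to within a constant factor. Unlike in a histogram, it is also not determined by $p(x)$ and $p_1(x)$. The following formula adapts to it automatically, for arbitrary signed weights.

Let $J_1(\theta)=c\,(\sin(\theta/4)/\theta)^4$, normalized to have integral one on $\mathbb R$. For $\ell\ge1$, let $J(\theta)=\ell J_1(\ell\theta)$. These functions are entire, and
\begin{equation}\label{eq:J}
|J(\theta)|\le C\ell^{-3}|\theta|^{-4}e^{\ell|\im\theta|}.
\end{equation}

\begin{lemma}\label{lem:blaschke}
Consider a Poisson process with finite intensity $\Gamma$ and a measurable function $a$ with values in $[-1,1]$. Put $u=\int a\,d\Gamma$ and $s=\int a^2d\Gamma$. For $\omega>0$, define
\[
B_\omega=\int_{\im\theta=-1/2}J(\theta)\prod\frac{1+(\theta+i)\,\omega a(z)}{1+\theta\,\omega a(z)}\;d\theta.
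\]
Every factor in the product has modulus one, and
\[
|\E B_\omega-e^{i\omega u}|\le C\min\Big\{1,\ \omega^2\Big(\frac s\ell+\frac1{\ell^2}\Big)\Big\}.
\]
\end{lemma}
\begin{proof}
On the line of integration $\theta+i=\bar\theta$, which proves the first claim.

\textbf{Part 1:} We move the line of integration. For $\im\theta<0$, each factor equals $1+\zeta_\theta(z)$, where
\[
\zeta_\theta=\frac{i\omega a}{1+\theta\omega a},\qquad|\zeta_\theta|\le\frac1{|\im\theta|},\qquad\re\zeta_\theta=\frac{\omega^2a^2\im\theta}{|1+\theta\omega a|^2}\le0.
\]
By \eqref{eq:pgf}, the product has mean $\Theta(\theta)=\exp\int\zeta_\theta\,d\Gamma$. This function is analytic and has modulus at most one on the whole lower half-plane. Fubini's theorem, Cauchy's theorem and \eqref{eq:J} give
\[
\E B_\omega-e^{i\omega u}=\int_{\im\theta=-1/\ell}J(\theta)\big(\Theta(\theta)-e^{i\omega u}\big)\,d\theta,
\]
where we used that $J$ has integral one along every horizontal line. On the new line, \eqref{eq:J} yields $\int|J(\theta)||\theta|^j|d\theta|\le C\ell^{-j}$ for $j=0,1,2$.

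\textbf{Part 2:} We bound the integrand. If $|\theta|\omega\le1/2$, then $|\zeta_\theta-i\omega a|\le2|\theta|\omega^2a^2$. The exponential is $1$-Lipschitz on the closed left half-plane, so $|\Theta(\theta)-e^{i\omega u}|\le2|\theta|\omega^2s$. If $|\theta|\omega>1/2$, the same difference is at most $2\le8|\theta|^2\omega^2$. In either case it is at most $\min\{2,\ 2|\theta|\omega^2s+8|\theta|^2\omega^2\}$. Integrating against $|J|$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:curve}]
Use the batches and the measure $\lambda$ of Section \ref{sec:algo}. Fix $t$ and take $(c_0,c_1)=(1-t,-t)$. By \eqref{eq:basic}, the target $D=1-2b(t)$ equals $\rho^{-1}\int|u|\,d\lambda$. Let $B_\omega(x)$ be the statistic of Lemma \ref{lem:blaschke} for $a=a_x$ and $\ell=L/4$. In view of the identity
\[
|u|=\frac2\pi\int_0^\infty\frac{1-\cos\omega u}{\omega^2}\,d\omega,
\]
we define
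\[
\hat D=\frac2{\pi\rho}\int_\X\int_{k^{-2}}^{\ell}\frac{1-\re B_\omega(x)}{\omega^2}\,d\omega\,\lambda(dx).
\]

\textbf{Part 1:} We bound the bias. The omitted frequencies contribute at most $u^2/k^2+C/\ell$ to $|u|$. Since $\int_0^\infty\min\{1,\omega^2v^2\}\,\omega^{-2}d\omega=2v$ for $v>0$, Lemma \ref{lem:blaschke} bounds the bias of the remaining frequencies by $C(\sqrt{s/\ell}+1/\ell)$. By \eqref{eq:basic} and \eqref{eq:good1}, $\int\sqrt s\,d\lambda\le2\sqrt\rho$ and $\int u^2d\lambda\le3\rho^2\Lambda$. Therefore
\[
|\E\hat D-D|\le C\Big(\frac1{\sqrt{\rho L}}+\frac1{\rho L}+\frac{\rho\Lambda}{k^2}\Big)\le\frac C{\sqrt{\rho L}}.
\]

\textbf{Part 2:} We bound the standard deviation. Fix $\omega$ and $\theta$ with $\im\theta=-1/2$. Write $\zeta_x=i\omega a_x/(1+\theta\omega a_x)$ and $\Pi(x)=\prod(1+\zeta_x)$, so that $|\Pi(x)|=1$. We have $|\zeta_x|\le2$ and $\zeta_x-i\omega a_x=-\theta\omega a_x\zeta_x$. Using this identity twice gives
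\[
|\zeta_x|\le(1+2|\theta|)\,\omega|a_x|,\qquad|\zeta_x-i\omega a_x|\le4|\theta|^2\omega^2a_x^2.
\]
By \eqref{eq:basic}, adding a point $z$ therefore changes $\int\Pi\,d\lambda$ by
\[
\int\Pi(x)\zeta_x(z)\,\lambda(dx)=i\omega\int\Pi(x)a_x(z)\,\lambda(dx)+r(z),\qquad|r(z)|\le\frac{4|\theta|^2\omega^2}k.
\]
Apply \eqref{eq:poincare}, using \eqref{eq:good2} for the first term. For the second, $\Gamma$ has total mass $2n\le k\sigma^2$. We obtain
\[
\sd\Big(\int\Pi\,d\lambda\Big)\le C(\omega+|\theta|^2\omega^2)\frac\sigma{\sqrt k}.
\]
Now integrate over $\theta$ and $\omega$ with Minkowski's inequality and \eqref{eq:J}. Since $\sigma\le CL\sqrt\rho$,
\[
\sd(\hat D)\le\frac{Ce^{\ell/2}L\sigma}{\rho\sqrt k}\le\frac{CL^2}{k^{3/8}\sqrt\rho}.
\]

\textbf{Part 3:} We make the bound uniform in $t$. Compute $(1-\hat D)/2$ on a grid of spacing $1/\lceil\sqrt{\rho L}\rceil$. Let $\hat b(t)$ be the value at the nearest grid point, clipped to $[0,1]$. Because $b$ is $1$-Lipschitz, discretization costs at most $1/\sqrt{\rho L}$. The grid has at most $Ck^{1/4}\sqrt L$ points, so the variances sum to at most $CL^5/(\rho\sqrt k)\le C/(\rho L)$. The failure events of Poisson sampling and Lemma \ref{lem:pilot} add $O(k^{-3})$ to the mean squared error. Together with Part 1, this proves the theorem.
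\end{proof}

\section{Abundant unlabeled data}\label{sec:known}

In applications, unlabeled examples are often cheap and only positives are scarce. We now consider the limiting case in which $\mu$ is known. The number of positives required then falls by a power of $k$.

\begin{theorem}\label{thm:known}
Fix $\alpha_0,\gamma\in(0,1)$. Consider pairs satisfying \eqref{eq:model}, with $\mu$ known, $\alpha^*\ge\alpha_0$, and anchor mass at least $\gamma$. There are $c,C,\delta_0>0$, depending only on $\alpha_0$ and $\gamma$, such that the following hold for $0<\delta<\delta_0$ and $k\ge k_0(\alpha_0,\gamma,\delta)$.
\begin{enumerate}
\item For every $V$ and $\mu$, $k^{1-c\sqrt\delta}$ positives suffice to estimate $\alpha^*$ within $\delta$ with probability $0.9$.
\item If $V$ consists of all functions on $k$ points and $\mu$ is uniform, $k^{1-C\sqrt\delta}$ positives do not suffice.
\end{enumerate}
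\end{theorem}
\begin{proof}
\textbf{For Statement 1,} put $r=f_1/f\le B=1/\alpha_0$ and $\beta=\alpha_0\gamma/2$. Let $K$ be the kernel of the orthogonal projection of $L^2(\mu)$ onto $(V/f)\cap L^2(\mu)$, a space that contains $r$. As $\int K(x,x)\,d\mu\le k$, the set $G=\{K(x,x)\le k/\beta\}$ has $\mu(G^c)\le\beta$. The anchor set $\{r=1/\alpha^*\}$ has $\mu$-mass at least $2\beta$, so at least $\beta$ of that mass lies in $G$. Let
\[
m=\lceil2/\sqrt{\beta\delta}\rceil,\qquad\Psi(t)=\int_GT_m(tr)\,d\mu.
\]
Then $\Psi(t)\le1$ for $0\le t\le\alpha^*$. Since $T_m\ge-1$ on $[0,\infty)$ and $T_m(y)\ge m^2\delta$ for $y\ge1+\delta$, we also have $\Psi(\alpha^*+\delta)\ge3$. It suffices to estimate $\Psi$ uniformly on $[0,1]$ with error below one. We then return the first $t$ at which the estimate reaches $2$, or $1$ if there is none. As $m$ is fixed, we only need consistent estimates of the moments $M_j=\int_Gr^jd\mu$ for $1\le j\le m$.

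Split $n$ positives into $m$ groups of size $n'=\lfloor n/m\rfloor$, and let $\hat r_l(x)$ be the average of $K(x,\cdot)$ over group $l$. For $x\in G$ and $\psi\in L^2(\mu)$,
\[
\E\hat r_l(x)=r(x),\qquad\E\hat r_l(x)^2\le B^2+\frac{Bk}{\beta n'},\qquad\Var\int\psi\hat r_l\,d\mu\le\frac B{n'}\int\psi^2d\mu.
\]
Thus $\hat M_j=\int_G\hat r_1\cdots\hat r_j\,d\mu$ is unbiased. The Efron--Stein inequality, applied to the groups, gives
\[
\Var\hat M_j\le\frac{jB}{n'}\Big(B^2+\frac{Bk}{\beta n'}\Big)^{j-1}.
\]
For $n=\lfloor k^{1-1/(2m)}\rfloor$ this is $O(k^{-1/2})$, uniformly in $V$, $\mu$ and $\mu_1$. Finally, $1/(2m)\ge c\sqrt\delta$.

\textbf{For Statement 2,} put $\beta=1-\alpha_0$. Apply Lemma \ref{lem:priors} with the largest $N$ for which $\alpha_0\beta\eta\ge3\delta$. For small $\delta$ we have $N\ge\max\{5,c/\sqrt\delta\}$. Under hypothesis $j\in\{0,1\}$, draw $y_1,\dots,y_k$ independently from $\pi_j$, and let $\mu_1\{i\}$ be proportional to $1-\beta y_i$. Then
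\[
\alpha^*=\frac{k^{-1}\sum_i(1-\beta y_i)}{1-\beta\min_iy_i}\ge\alpha_0.
\]
With probability $1-o(1)$, the anchor mass is at least $\gamma$ and $\alpha^*=(1-\beta\bar y)/(1-j\beta\eta)+o(1)$. The two limits differ by at least $\alpha_0\beta\eta\ge3\delta$.

Let $n=\lfloor k^{1-4/N}\rfloor$. As in Section \ref{sec:rates}, $n$ positives can be simulated with probability $1-o(1)$ from Poisson counts with means $2n(1-\beta y_i)/(\alpha_0k)$. Lemma \ref{lem:tv}, with $v=\Delta=2n/(\alpha_0k)$, bounds the total variation distance between the two laws of the count vector by $k\cdot O(k^{-2})$. No estimator can then have accuracy $\delta$ with probability $0.9$ under both hypotheses. Since $4/N\le C\sqrt\delta$, the proof is complete.
\end{proof}

\section{Related work}

The use of a classifier to estimate class priors goes back at least to \citet{Elkan2008}. \citet{Blanchard2010} identified the maximal proportion and gave a universally consistent estimator. \citet{Scott2015} obtained rates under an anchor condition, and \citet{Ramaswamy2016} did so for kernel mean embeddings under a separability condition. The transformation of \citet{Jain2016} was developed further by \citet{Lin2018}, who assume a consistent classifier, and by \citet{Garg2021}, who assume that the highest scores of a given classifier belong to positives. Our results assume the linear model \eqref{eq:model} instead, and apply at sample sizes where Proposition \ref{prop:no} can exclude every useful classifier.

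Estimation from $k/\log k$ observations was developed for distributions on $k$ points \citep{Valiant2011,Jiao2018,Wu2019}. The histogram case of Theorem \ref{thm:curve} at $t=1/2$, and the matching lower bound, belong to that literature. The strategy of approximating a nonsmooth function, estimating the approximation without bias, and proving optimality by matching moments appears in \citet{Lepski1999}. Bounded analytic functions were used to determine rates in related problems by \citet{Polyanskiy2019}. To our knowledge, the formula of Lemma \ref{lem:blaschke} and the extension to all linear families are new.

The closest antecedent of Theorem \ref{thm:prior} is the work of \citet{Carpentier2021}. They estimate the minimum of $k$ means from independent Gaussian observations of unit variance. When a fixed fraction of the means equals the minimum, they obtain the optimal rate $\log^{-3/2}k$. The second term of our rate is the analogue of theirs, and our test function is adapted from theirs. The first term, which dominates for $n\le k\log k$, has no counterpart in their model. Neither does the dependence handled by Lemma \ref{lem:pilot}.

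In supervised learning, \citet{Kong2018} estimate the explained variance of linear regression from a sample sublinear in the dimension, as well as the error of a logistic model with Gaussian covariates. \citet{Lee2023} estimate optimal values in linear contextual bandits from polynomial moments, assuming a fourth-moment condition and known covariate moments. The upper bound of Theorem \ref{thm:known} uses moment estimators of the same general kind. Truncating $K(x,x)$ removes the need for any moment condition on the kernels.

\section{Conclusions}

We determined the worst-case amount of data needed to estimate a class prior in the kernel mixture model behind AlphaMax. It is smaller than the amount needed to learn a classifier, by a logarithmic factor in general and by a polynomial factor when the unlabeled distribution is known. The Bayes risk curve of the ideal transformation is also estimable from a sublinear sample. For all three problems, no family of $k$ kernels is harder than a histogram, up to the constants in the theorems.

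The results have limits. Both densities must lie in the known space $V$, and we have not treated misspecification or kernels selected from the same data. The lower bounds concern the hardest $V$, and particular families may be much easier. Our constants were chosen for the proofs, and we make no claim about running time or performance at moderate $k$. The natural next questions are the rate for an individual family of kernels and the cost of assuming \eqref{eq:model} only approximately.

\end{document}
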